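\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Dom}{\mathfrak{D}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\Lr}{\mathrm{L}}
\newcommand{\Cr}{\mathrm{C}}
\newcommand{\Pn}{\mathrm{P}_n}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
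\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Fad}{\mathcal{F}_{ad}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\qq}{\mathfrak{q}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\tm}{\widetilde{\mathfrak{m}}}
\newcommand{\tq}{\widetilde{\mathfrak{q}}}
\newcommand{\tf}{\widetilde{\boldsymbol{f}}}

\title[Optimality conditions for 3D critical CBFEs]{A short proof of the optimality conditions for three-dimensional critical convective Brinkman--Forchheimer equations with $4\beta\mu>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

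\begin{document}

\begin{abstract}
Kinra and Cipriano proved the existence of an optimal control, together with first-order necessary optimality conditions, for velocity tracking in the 3D critical convective Brinkman--Forchheimer equations on a bounded $\Cr^2$ domain. They assume that the viscosity $\mu$ and the Forchheimer coefficient $\beta$ satisfy $2\beta\mu>1$, and they construct the adjoint state through three successive approximations. We obtain it from one energy estimate for the state equation and the Hahn--Banach theorem, without approximating any linearized or adjoint equation. The proof works under the weaker condition $4\beta\mu>1$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\Dom\subset\R^3$ be a bounded domain with $\Cr^2$-boundary, let $T>0$ and put $Q=\Dom\times(0,T)$. We study a control problem for the critical convective Brinkman--Forchheimer equations (CBFEs)
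\begin{equation}\label{eq-cbf}
\left\{
\begin{aligned}
\partial_t\mm-\mu\Delta\mm+(\mm\cdot\nabla)\mm+\alpha\mm+\beta|\mm|^2\mm+\nabla\pi&=\ff &&\text{in } Q,\\
\nabla\cdot\mm&=0 &&\text{in } Q,\\
\mm&=\zero &&\text{on } \partial\Dom\times(0,T),\\
\mm(0)&=\mm_0 &&\text{in } \Dom,
\end{aligned}
\right.
\end{equation}
a model of incompressible flow in a porous medium. The unknowns are the velocity $\mm$ and the pressure $\pi$ (normalized to have mean zero), the force $\ff$ is the control, and $\mu,\alpha,\beta>0$ are constants. For weak solutions of Navier--Stokes equations with such an absorption term we refer to \cite{AO}. Gautam and Mohan \cite{GM} proved well-posedness on bounded domains for $2\beta\mu\ge1$ by monotonicity, and Hajduk and Robinson \cite{HR} proved global regularity on the torus for $4\beta\mu\ge1$. See \cite{KL} for time-periodic strong solutions on bounded domains.

Optimality conditions for two-dimensional CBFEs were derived by Mohan \cite{Mohan}, and a verification theorem on the two- and three-dimensional torus is given in \cite{GM2}. On a bounded three-dimensional domain the usual argument meets an obstacle. The energy estimates do not place the solutions of the linearized and adjoint systems in $\LL^4(Q)$, so they do not justify testing either system with the solution of the other. Kinra and Cipriano \cite{KC} overcame this for $2\beta\mu>1$, following a method of Arada \cite{Arada}. They form the adjoint of the equation for the difference of two states, add a term $\delta|\qq|^2\qq$ to it, and solve the resulting nonlinear system by a Galerkin scheme. Three compactness arguments then remove, in turn, the Galerkin approximation, the parameter $\delta$ and the difference between the states. We know of no other proof of their theorem. The other customary way to avoid differentiating the control-to-state map is to penalize the control problem (see \cite{Vexler} for a recent instance and references), and it also requires approximate adjoint states and a passage to the limit in their equations.

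The proof given here has no approximate adjoint states. Let $(\tf,\tm)$ be an optimal pair, $\bg$ an admissible direction for the control and $\bphi$ \emph{any} smooth divergence-free test field vanishing at $t=0$. If $\cL$ denotes the linearization of \eqref{eq-cbf} at $\tm$, then $\tm+\rho\bphi$ is an exact solution of \eqref{eq-cbf} with force $\tf+\rho\cL\bphi+O(\rho^2)$. We compare it, by the energy estimate, with the state driven by $\tf+\rho\bg$. Optimality then gives
\[
\cJ'(\tf,\tm)(\bg,\bphi)+M\|\bg-\cL\bphi\|_*\ge0,
\]
where $\cJ$ is the cost, $M$ is a constant and $\|\cdot\|_*$ is dual to the energy norm. The Hahn--Banach theorem turns this inequality into a multiplier of finite energy, which satisfies both the adjoint equation and the variational inequality. The only limit in this argument is $\rho\to0$ in an inequality between real numbers. The obstacle above never arises, since the adjoint equation is tested only with smooth fields.

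The principle that a Lipschitz estimate yields an exact penalty, and hence a multiplier, is classical; see Clarke \cite{Clarke} and Burke \cite{Burke}, and Jourani and Silva \cite{JS} for its use in producing adjoint states in stochastic control. Our Hahn--Banach step is the standard proof of the Mazur--Orlicz theorem \cite{MO,Ptak}, and inserting $\tm+\rho\bphi$ in a monotonicity inequality is a device of Minty \cite{Minty}. Our contribution is to observe that these ideas apply to weak solutions of \eqref{eq-cbf}, once forces are measured in the dual of the weighted energy norm that appears in \cite[Proposition 3.2]{KC}. They need only the following condition.

\begin{hypothesis}\label{hyp}
The coefficients satisfy $4\beta\mu>1$.
\end{hypothesis}

\subsection*{Main result}
Fix a nonempty bounded closed convex set $\Fad\subset\LL^2(Q)$, a target $\mm_d\in\LL^2(Q)$ and $\lambda>0$. Put
\[
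\cJ(\ff,\mm)=\frac12\int_0^T\|\mm-\mm_d\|_2^2\,\dd t+\frac\lambda2\int_0^T\|\ff\|_2^2\,\dd t,
\]
and consider the problem
\begin{equation}\label{eq-problem}
\min\big\{\cJ(\ff,\mm):\ \ff\in\Fad,\ \mm\text{ is a weak solution of \eqref{eq-cbf} with force }\ff\big\}.
\end{equation}
The spaces and operators in the next statement are the usual ones and are recalled in Section \ref{sec2}. Weak solutions are meant in the sense of Definitions \ref{def-state} and \ref{def-adjoint}.

\begin{theorem}\label{thm-main}
Let $\mm_0\in\HH$.

\textup{(i)} For all $\mu,\alpha,\beta>0$, problem \eqref{eq-problem} has an optimal pair
\[
(\tf,\tm)\in\Fad\times\big(\Cr([0,T];\HH)\cap\Lr^2(0,T;\VV)\cap\Lr^4(0,T;\widetilde\LL^4)\big).
\]
If $4\beta\mu\ge1$, then $\tm$ is the only weak solution of \eqref{eq-cbf} with force $\tf$.

\textup{(ii)} Under Hypothesis \ref{hyp}, for every optimal pair $(\tf,\tm)$ there is a weak solution $\tq$ of
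\begin{equation}\label{eq-adjoint-main}
\left\{
\begin{aligned}
-\partial_t\tq+\mu\cA\tq-\cB(\tm,\tq)+\cP\Big[\sum_{j=1}^3\tq_j\nabla\tm_j\Big]+\alpha\tq\qquad&\\
+\beta\cP\big[|\tm|^2\tq\big]+2\beta\cP\big[(\tm\cdot\tq)\tm\big]&=\cP(\tm-\mm_d),\\
\tq(T)&=\zero,
\end{aligned}
\right.
\end{equation}
such that
\begin{equation}\label{eq-vi}
\int_0^T(\bv-\tf,\tq+\lambda\tf)\,\dd t\ge0\qquad\text{for all }\bv\in\Fad.
\end{equation}
\end{theorem}

\begin{remark}
This contains \cite[Theorem 1.2]{KC}, whose hypothesis is equivalent to $2\beta\mu>1$. Three points of reading should be mentioned. First, the initial value belongs to $\HH$, as required by the notion of solution in \cite[Definition 3.1]{KC}. Second, the uniqueness of the state asserted there rests on \cite[Theorem 3.1]{KC}, which assumes $2\beta\mu\ge1$; neither paper proves uniqueness when $4\beta\mu<1$. Third, we read the condition $\tq(0)=\zero$ in \cite[Definition 5.1]{KC} as $\tq(T)=\zero$, in agreement with the system to which that definition refers.
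\end{remark}

\subsection*{Organization of the paper}
Section \ref{sec2} fixes the notation and proves a monotonicity inequality. Section \ref{sec3} treats the state equation: it includes the standard existence argument, for completeness, and the Lipschitz estimate in the dual norm. In Section \ref{sec4} we check that smooth test fields suffice to recognize a weak solution of the adjoint system. Theorem \ref{thm-main} is proved in Section \ref{sec5}. No result of \cite{KC} or \cite{GM} is used in the proofs.

\section{Mathematical formulation}\label{sec2}

\subsection{Functional setting}
We write $\LL^p$ for Lebesgue spaces of $\R^3$-valued functions, $\|\cdot\|_p$ for the $\Lr^p$ norm on $\Dom$ and $(\cdot,\cdot)$ for the integral over $\Dom$ of a scalar product. The inner product and norm of $\LL^2(Q)$ are $(\cdot,\cdot)_Q$ and $\|\cdot\|_Q$. Let $\mathcal V$ be the space of divergence-free fields in $\Cr_0^\infty(\Dom;\R^3)$, and let $\HH$, $\VV$ and $\widetilde\LL^p$ be its closures in $\LL^2(\Dom)$, $\HH^1_0(\Dom)$ and $\LL^p(\Dom)$, with $\|\bv\|_\VV=\|\nabla\bv\|_2$. With the usual identification of $(\widetilde\LL^4)'$ with $\widetilde\LL^{4/3}$, we have
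\[
\VV\subset\widetilde\LL^4\subset\HH\subset\widetilde\LL^{4/3}\subset\VV',
\]
and $\VV\subset\HH$ is compact. Dualities are denoted by $\langle\cdot,\cdot\rangle$. Set
\[
\XX=\Lr^2(0,T;\VV)\cap\Lr^4(0,T;\widetilde\LL^4),\qquad
\XX'=\Lr^2(0,T;\VV')+\Lr^{4/3}(0,T;\widetilde\LL^{4/3})\subset\Lr^{4/3}(0,T;\VV').
\]
We use the chain rule \cite[Chapter II, Theorem 1.8]{CV}: if $\bw\in\XX$ and $\partial_t\bw\in\XX'$, then $\bw\in\Cr([0,T];\HH)$ and
\begin{equation}\label{eq-chain}
\|\bw(t)\|_2^2=\|\bw(0)\|_2^2+2\int_0^t\langle\partial_t\bw,\bw\rangle\,\dd s,\qquad 0\le t\le T.
\end{equation}

\subsection{Linear and bilinear operators}
For $\bu\in\LL^{4/3}(\Dom)$, let $\cP\bu\in\widetilde\LL^{4/3}$ be the functional $\bv\mapsto(\bu,\bv)$; this is the Helmholtz projection of $\bu$. For $\bu,\bv,\bw\in\VV$ define
\[
\langle\cA\bu,\bv\rangle=(\nabla\bu,\nabla\bv),\qquad
\langle\cB(\bu,\bv),\bw\rangle=b(\bu,\bv,\bw)=((\bu\cdot\nabla)\bv,\bw).
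\]
The eigenfunctions of the Stokes operator $\cA$ form an orthogonal basis of both $\HH$ and $\VV$. Since $b(\bu,\bv,\bw)=-b(\bu,\bw,\bv)$, we have $b(\bu,\bv,\bv)=0$ and $\|\cB(\bu,\bu)\|_{\VV'}\le\|\bu\|_4^2$.

\subsection{Nonlinear operator}
Put $\cC(\bu)=\cP(|\bu|^2\bu)$, so that $|\langle\cC(\bu),\bv\rangle|\le\|\bu\|_4^3\|\bv\|_4$, and
\[
\cG(\bu)=\mu\cA\bu+\cB(\bu,\bu)+\alpha\bu+\beta\cC(\bu).
\]
By the bounds just stated, $\cG$ maps bounded subsets of $\XX$ into bounded subsets of $\XX'$. The next lemma is a form of the monotonicity inequality of \cite{GM}. Expanding about the midpoint gives it for $4\beta\mu\ge1$.

\begin{lemma}\label{lem-mono}
Let $\theta=(4\beta\mu)^{-1/2}\le1$ and $c=(1-\theta)\min\{\mu,\alpha/2,\beta/4\}$. For $\bu,\bv\in\VV$ and $\bw=\bu-\bv$,
\[
\langle\cG(\bu)-\cG(\bv),\bw\rangle\ge c\big(\|\bw\|_\VV^2+\|(1+|\bv|)\bw\|_2^2\big).
\]
\end{lemma}

\begin{proof}
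Let $\ba=\frac12(\bu+\bv)$ and $\sigma=\frac12(|\bu|^2+|\bv|^2)\ge|\ba|^2$. Then
\[
\cB(\bu,\bu)-\cB(\bv,\bv)=\cB(\ba,\bw)+\cB(\bw,\ba),\qquad
|\bu|^2\bu-|\bv|^2\bv=\sigma\bw+2(\ba\cdot\bw)\ba.
\]
With $y=\|\bw\|_\VV$ and $z=\|\sqrt\sigma\,\bw\|_2$, we have $b(\ba,\bw,\bw)=0$ and
\[
|b(\bw,\ba,\bw)|=|b(\bw,\bw,\ba)|\le yz\le\theta(\mu y^2+\beta z^2).
\]
Hence $\langle\cG(\bu)-\cG(\bv),\bw\rangle\ge(1-\theta)(\mu y^2+\beta z^2)+\alpha\|\bw\|_2^2$. It remains to note that $(1+|\bv|)^2\le2+4\sigma$.
\end{proof}

\section{State equation}\label{sec3}

\subsection{Abstract formulation and weak solution}
The initial value $\mm_0\in\HH$ is fixed from now on.

\begin{definition}\label{def-state}
A \emph{weak solution} of \eqref{eq-cbf} with force $\ff\in\LL^2(Q)$ is a field $\mm\in\XX$ such that $\partial_t\mm\in\XX'$, $\mm(0)=\mm_0$ and
\[
\partial_t\mm+\cG(\mm)=\cP\ff\quad\text{in $\VV'$, for a.e. }t\in(0,T).
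\]
\end{definition}

By \eqref{eq-chain}, every weak solution lies in $\Cr([0,T];\HH)$ and satisfies
\begin{equation}\label{eq-energy}
\|\mm(t)\|_2^2+2\int_0^t\big(\mu\|\mm\|_\VV^2+\alpha\|\mm\|_2^2+\beta\|\mm\|_4^4\big)\,\dd s=\|\mm(0)\|_2^2+2\int_0^t(\ff,\mm)\,\dd s.
\end{equation}
The definition therefore agrees with \cite[Definition 3.1]{KC}.

\subsection{Well-posedness and Lipschitz estimate}
One classical compactness argument provides both the states and, later, the optimal pair.

\begin{proposition}\label{prop-state}
\textup{(a)} If $\ff_n\rightharpoonup\ff$ in $\LL^2(Q)$ and $\mm_n$ is a weak solution with force $\ff_n$, then a subsequence of $(\mm_n)$ converges in $\LL^2(Q)$ to a weak solution with force $\ff$.

\textup{(b)} Every force $\ff\in\LL^2(Q)$ admits a weak solution. It is unique if $4\beta\mu\ge1$.
\end{proposition}

\begin{proof}
(a) By \eqref{eq-energy} and Young's inequality, $(\mm_n)$ is bounded in $\Lr^\infty(0,T;\HH)\cap\XX$. By the equation, $(\partial_t\mm_n)$ is bounded in $\Lr^{4/3}(0,T;\VV')$. The Aubin--Lions lemma \cite[Chapter III, Theorem 2.1]{Temam} gives a subsequence converging to some $\mm$ in $\LL^2(Q)$ and a.e., as well as weakly in $\XX$ and in $\mathrm W^{1,4/3}(0,T;\VV')$. In particular $\mm(0)=\mm_0$. The products $\mm_n\otimes\mm_n$ and $|\mm_n|^2\mm_n$ are bounded in $\Lr^2(Q)$ and $\Lr^{4/3}(Q)$, respectively, so they converge weakly in these spaces to their pointwise limits. Thus $\cG(\mm_n)\rightharpoonup\cG(\mm)$ in $\Lr^{4/3}(0,T;\VV')$, and $\partial_t\mm=\cP\ff-\cG(\mm)\in\XX'$.

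(b) Let $\Pn$ be the orthogonal projection onto the span of the first $n$ eigenfunctions of $\cA$. The ordinary differential equation $\partial_t\mm_n+\Pn\cG(\mm_n)=\Pn\cP\ff$, $\mm_n(0)=\Pn\mm_0$, has a local solution in this span. It satisfies \eqref{eq-energy} and hence exists on $[0,T]$. On each of $\VV$, $\HH$ and $\VV'$, the $\Pn$ are contractions converging strongly to the identity, so the argument of (a) applies and yields a weak solution. If $4\beta\mu\ge1$, then \eqref{eq-chain} and Lemma \ref{lem-mono} give $\|\bw(t)\|_2^2\le0$ for the difference $\bw$ of two weak solutions with the same force.
\end{proof}

We now introduce the norm in which forces will be measured. Fix a weak solution $\mm$; in Section \ref{sec5} it will be the optimal state. For $\qq\in\LL^2(Q)$ define the \emph{energy norm} $N(\qq)\in[0,\infty]$ by
\[
N(\qq)^2=\|\qq\|_{\Lr^\infty(0,T;\HH)}^2+\|\qq\|_{\Lr^2(0,T;\VV)}^2+\big\||\mm|\qq\big\|_Q^2,
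\]
where $N(\qq)=\infty$ if $\qq\notin\Lr^\infty(0,T;\HH)\cap\Lr^2(0,T;\VV)$. Its dual is the seminorm
\[
\|\bxi\|_*=\sup\{(\bxi,\qq)_Q:N(\qq)\le1\},\qquad\bxi\in\LL^2(Q).
\]
We have $\|\qq\|_Q\le\sqrt T\,N(\qq)$, and hence $\|\bxi\|_*\le\sqrt T\,\|\bxi\|_Q$. For $M\ge0$ the convex set $\{N\le M\}$ is closed in $\LL^2(Q)$, by weak-$*$ and weak lower semicontinuity for the first two terms of $N^2$ and by Fatou's lemma for the third. Any point outside this set can be strictly separated from it. Therefore, for $\qq\in\LL^2(Q)$,
\begin{equation}\label{eq-bipolar}
(\bxi,\qq)_Q\le M\|\bxi\|_*\ \text{ for all }\bxi\in\LL^2(Q)\quad\Longrightarrow\quad N(\qq)\le M.
\end{equation}

The following estimate is the energy computation of \cite[Proposition 3.2]{KC}, except that the force is not split off by Young's inequality.

\begin{proposition}\label{prop-lip}
Assume Hypothesis \ref{hyp}, and let $C_0=\sqrt T\,(2+1/c)$ with $c>0$ from Lemma \ref{lem-mono}. If $\mm_1,\mm_2$ are weak solutions with forces $\ff_1,\ff_2$, and $|\mm_2-\mm|\le1$ a.e. in $Q$, then
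\[
\|\mm_1-\mm_2\|_Q\le C_0\|\ff_1-\ff_2\|_*.
\]
\end{proposition}

\begin{proof}
Let $\bw=\mm_1-\mm_2$. Since $\mm,\bw\in\LL^4(Q)$, we have $N(\bw)<\infty$. Using \eqref{eq-chain}, Lemma \ref{lem-mono} and $|\mm|\le1+|\mm_2|$, we get for every $t\in[0,T]$
\[
\frac12\|\bw(t)\|_2^2+c\int_0^t\big(\|\bw\|_\VV^2+\||\mm|\bw\|_2^2\big)\,\dd s
\le(\ff_1-\ff_2,\mathbf 1_{(0,t)}\bw)_Q\le\|\ff_1-\ff_2\|_*\,N(\bw),
\]
because $N(\mathbf 1_{(0,t)}\bw)\le N(\bw)$. Hence $N(\bw)^2\le(2+1/c)\|\ff_1-\ff_2\|_*N(\bw)$, and the claim follows from $\|\bw\|_Q\le\sqrt T\,N(\bw)$.
\end{proof}

\section{Adjoint system}\label{sec4}

We keep the weak solution $\mm$ and the norm $N$. Let $\Phi$ be the linear span of the fields $\eta(t)\bv(x)$ with $\bv\in\mathcal V$, $\eta\in\Cr^1([0,T])$ and $\eta(0)=0$. For $\bphi\in\Phi$ put
\[
\cL\bphi=\partial_t\bphi-\mu\Delta\bphi+(\mm\cdot\nabla)\bphi+(\bphi\cdot\nabla)\mm+\alpha\bphi+\beta|\mm|^2\bphi+2\beta(\mm\cdot\bphi)\mm.
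\]
Both $\nabla\mm$ and $|\mm|^2$ are square integrable on $Q$, so $\cL$ maps $\Phi$ linearly into $\LL^2(Q)$. Its formal adjoint is $-\partial_t+\Lambda$, where for $\bv\in\VV$
\begin{equation}\label{eq-Lambda}
\begin{aligned}
\langle\Lambda\qq,\bv\rangle={}&\mu(\nabla\qq,\nabla\bv)+b(\mm,\bv,\qq)+\alpha(\qq,\bv)\\
&+b(\bv,\mm,\qq)+\beta\big(|\mm|^2\qq+2(\mm\cdot\qq)\mm,\bv\big).
\end{aligned}
\end{equation}
Given $\bh\in\LL^2(Q)$, the adjoint system is
\begin{equation}\label{eq-adjoint}
-\partial_t\qq+\Lambda\qq=\cP\bh,\qquad\qq(T)=\zero.
\end{equation}
For $\mm=\tm$ and $\bh=\tm-\mm_d$ this is exactly \eqref{eq-adjoint-main}, because $b(\mm,\bv,\qq)=-\langle\cB(\mm,\qq),\bv\rangle$ and $b(\bv,\mm,\qq)=(\sum_j\qq_j\nabla\mm_j,\bv)$, the sum running over components.

\begin{definition}\label{def-adjoint}
A \emph{weak solution} of \eqref{eq-adjoint} is a field $\qq\in\Lr^\infty(0,T;\HH)\cap\Lr^2(0,T;\VV)$ with $|\mm|\qq\in\LL^2(Q)$, $\partial_t\qq\in\XX'$ and $\qq(T)=\zero$, which satisfies the equation in $\VV'$ for a.e. $t\in(0,T)$.
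\end{definition}

\begin{lemma}\label{lem-adjoint}
If $N(\qq)<\infty$ and $(\cL\bphi,\qq)_Q=(\bh,\bphi)_Q$ for all $\bphi\in\Phi$, then $\qq$ is a weak solution of \eqref{eq-adjoint}.
\end{lemma}

\begin{proof}
Since $b(\bv,\mm,\qq)=-b(\bv,\qq,\mm)$, the two lines on the right of \eqref{eq-Lambda} are bounded in absolute value by
\[
C\big(\|\qq\|_\VV+\||\mm|\qq\|_2\big)\|\bv\|_\VV\qquad\text{and}\qquad\big(\|\qq\|_\VV+3\beta\||\mm|\qq\|_2\big)\|\mm\|_4\|\bv\|_4.
\]
The sums in parentheses lie in $\Lr^2(0,T)$ and $\|\mm\|_4\in\Lr^4(0,T)$, so $\Lambda\qq\in\XX'$. For $\bphi=\eta\bv$ the assumption reads
\[
\int_0^T\eta'\,(\qq,\bv)\,\dd t+\int_0^T\eta\,\langle\Lambda\qq-\cP\bh,\bv\rangle\,\dd t=0,
\]
and by density this holds for all $\bv\in\VV$. Taking $\eta$ compactly supported in $(0,T)$ gives $\partial_t\qq=\Lambda\qq-\cP\bh\in\XX'$. Thus $\qq$ is absolutely continuous with values in $\VV'$, and the identity reduces to $\eta(T)\langle\qq(T),\bv\rangle=0$. The choice $\eta(t)=t$ gives $\qq(T)=\zero$.
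\end{proof}

\section{Existence of an optimal pair and first-order necessary optimality conditions}\label{sec5}

\subsection{Proof of Theorem \ref{thm-main}(i)}
Admissible pairs exist by Proposition \ref{prop-state}(b); let $(\ff_n,\mm_n)$ be a minimizing sequence. The set $\Fad$ is weakly compact, so along a subsequence $\ff_n\rightharpoonup\tf\in\Fad$. By Proposition \ref{prop-state}(a) we may assume that $\mm_n\to\tm$ in $\LL^2(Q)$, where $\tm$ is a weak solution with force $\tf$. Since $\cJ$ is weakly lower semicontinuous, $(\tf,\tm)$ is optimal. The uniqueness assertion is part of Proposition \ref{prop-state}(b). \qed

\subsection{Proof of Theorem \ref{thm-main}(ii)}
Let $(\tf,\tm)$ be an optimal pair, and define $N$, $\|\cdot\|_*$ and $\cL$ with $\mm=\tm$. Put
\[
\bh=\tm-\mm_d,\qquad M=C_0\|\bh\|_Q,\qquad\cT=\{s(\bv-\tf):s\ge0,\ \bv\in\Fad\}.
\]
As $\Fad$ is convex, $\cT$ is a convex cone, and each $\bg\in\cT$ satisfies $\tf+\rho\bg\in\Fad$ for all small $\rho>0$.

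\medskip\noindent
\textit{Step 1: an inequality for arbitrary test fields.} We claim that
\begin{equation}\label{eq-key}
(\bh,\bphi)_Q+\lambda(\tf,\bg)_Q+M\|\bg-\cL\bphi\|_*\ge0\qquad\text{for all }\bphi\in\Phi,\ \bg\in\cT.
\end{equation}
Fix $\bphi$ and $\bg$, and let $\rho\in(0,1)$ be so small that $\tf+\rho\bg\in\Fad$ and $\rho|\bphi|\le1$ in $Q$. Expanding the nonlinear terms shows that $\tm+\rho\bphi$ is a weak solution of \eqref{eq-cbf} with force $\tf+\rho\cL\bphi+\rho^2\br_\rho$, where
\[
\br_\rho=(\bphi\cdot\nabla)\bphi+\beta\big(|\bphi|^2\tm+2(\tm\cdot\bphi)\bphi+\rho|\bphi|^2\bphi\big)
\]
is bounded in $\LL^2(Q)$ uniformly in $\rho$. This force need not be admissible. Let $\mm_\rho$ be the weak solution with the admissible force $\tf+\rho\bg$. Proposition \ref{prop-lip}, with $\mm_1=\mm_\rho$ and $\mm_2=\tm+\rho\bphi$, gives
\[
\|\mm_\rho-\tm-\rho\bphi\|_Q\le\rho\,C_0\|\bg-\cL\bphi\|_*+O(\rho^2).
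\]
In particular $\|\mm_\rho-\tm\|_Q=O(\rho)$. By optimality,
\begin{align*}
0&\le\cJ(\tf+\rho\bg,\mm_\rho)-\cJ(\tf,\tm)=(\bh,\mm_\rho-\tm)_Q+\rho\lambda(\tf,\bg)_Q+O(\rho^2)\\
&\le\rho\big[(\bh,\bphi)_Q+\lambda(\tf,\bg)_Q+M\|\bg-\cL\bphi\|_*\big]+O(\rho^2).
\end{align*}
Dividing by $\rho$ and letting $\rho\to0$ proves \eqref{eq-key}.

\medskip\noindent
\textit{Step 2: the adjoint state.} For $\bxi\in\LL^2(Q)$ define
\[
p(\bxi)=\inf_{\bphi\in\Phi,\ \bg\in\cT}\big\{(\bh,\bphi)_Q+\lambda(\tf,\bg)_Q+M\|\bxi+\bg-\cL\bphi\|_*\big\}.
\]
Then $-M\|\bxi\|_*\le p(\bxi)\le M\|\bxi\|_*$: the lower bound follows from \eqref{eq-key} and the triangle inequality, and the upper bound from the choice $\bphi=\bg=\zero$. Since $\Phi\times\cT$ is a convex cone, $p$ is positively homogeneous and subadditive. By the Hahn--Banach theorem there is a linear functional on $\LL^2(Q)$ lying below $p$. It is continuous because $p(\bxi)\le M\sqrt T\,\|\bxi\|_Q$, so there is $\tq\in\LL^2(Q)$ with
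\[
(\bxi,\tq)_Q\le p(\bxi)\le M\|\bxi\|_*\qquad\text{for all }\bxi\in\LL^2(Q).
\]
By \eqref{eq-bipolar}, $N(\tq)\le M$. Taking $\bxi=\cL\bphi-\bg$, and using the same pair $(\bphi,\bg)$ in the infimum, we obtain
\[
(\cL\bphi-\bg,\tq)_Q\le(\bh,\bphi)_Q+\lambda(\tf,\bg)_Q\qquad\text{for all }\bphi\in\Phi,\ \bg\in\cT.
\]
With $\bphi=\zero$ and $\bg=\bv-\tf$, this is \eqref{eq-vi}. With $\bg=\zero$ and $\pm\bphi$, it gives $(\cL\bphi,\tq)_Q=(\bh,\bphi)_Q$ for all $\bphi\in\Phi$, so $\tq$ is a weak solution of \eqref{eq-adjoint-main} by Lemma \ref{lem-adjoint}. \qed

\begin{thebibliography}{99}

\bibitem{AO} S.N. Antontsev and H.B. de Oliveira, The Navier--Stokes problem modified by an absorption term, \emph{Appl. Anal.}, \textbf{89} (2010), 1805--1825.

\bibitem{Arada} N. Arada, Optimal control of evolutionary quasi-Newtonian fluids, \emph{SIAM J. Control Optim.}, \textbf{52} (2014), 3401--3436.

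\bibitem{Burke} J.V. Burke, Calmness and exact penalization, \emph{SIAM J. Control Optim.}, \textbf{29} (1991), 493--497.

\bibitem{CV} V.V. Chepyzhov and M.I. Vishik, \emph{Attractors for Equations of Mathematical Physics}, American Mathematical Society, Providence, RI, 2002.

\bibitem{Clarke} F.H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, New York, 1983.

\bibitem{GM} S. Gautam and M.T. Mohan, On the convective Brinkman--Forchheimer equations, \emph{Dyn. Partial Differ. Equ.}, \textbf{22} (2025), 191--233; arXiv:2412.20940.

\bibitem{GM2} S. Gautam and M.T. Mohan, A verification theorem for an optimal control problem governed by the convective Brinkman--Forchheimer equations, arXiv:2606.27312 (2026).

\bibitem{HR} K.W. Hajduk and J.C. Robinson, Energy equality for the 3D critical convective Brinkman--Forchheimer equations, \emph{J. Differential Equations}, \textbf{263} (2017), 7141--7161.

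\bibitem{JS} A. Jourani and F.J. Silva, Metric regularity under G\^ateaux differentiability with applications to optimization and stochastic optimal control problems, arXiv:1810.11617 (2018).

\bibitem{KL} Y. Kim and K. Li, Time-periodic strong solutions of the 3D Navier--Stokes equations with damping, \emph{Electron. J. Differential Equations}, \textbf{2017}, No. 244, 1--11.

\bibitem{KC} K. Kinra and F. Cipriano, Optimal control problem associated with three-dimensional critical convective Brinkman--Forchheimer equations, arXiv:2601.15242 (2026).

\bibitem{MO} S. Mazur and W. Orlicz, Sur les espaces m\'etriques lin\'eaires II, \emph{Studia Math.}, \textbf{13} (1953), 137--179.

\bibitem{Minty} G.J. Minty, Monotone (nonlinear) operators in Hilbert space, \emph{Duke Math. J.}, \textbf{29} (1962), 341--346.

\bibitem{Mohan} M.T. Mohan, Optimal control problems governed by two dimensional convective Brinkman--Forchheimer equations, \emph{Evol. Equ. Control Theory}, \textbf{11} (2022), 649--679.

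\bibitem{Ptak} V. Pt\'ak, On a theorem of Mazur and Orlicz, \emph{Studia Math.}, \textbf{15} (1956), 365--366.

\bibitem{Temam} R. Temam, \emph{Navier--Stokes Equations: Theory and Numerical Analysis}, North-Holland, Amsterdam, 1984.

\bibitem{Vexler} B. Vexler, Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations, arXiv:2611.36641 (2026).

\end{thebibliography}

\end{document}
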